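# Approximate Inference in Probabilistic Description Logics with Transitive and Inverse Roles Is as Hard as in First-Order Markov Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gries and Möller showed that Gibbs sampling is correct for a small language of deterministic Description Logic axioms, and asked how functional and transitive roles can be added. We show that, in the presence of inverse roles, transitivity is an obstacle for every inference method. For a fixed $\mathcal{ALCHIF}$ TBox, probabilities can be computed in time polynomial in the number $n$ of individuals. With one transitive role, and without weights or assertions, such TBoxes simulate every first-order Markov logic network, up to a vanishing additive error and a polynomial increase of $n$. Hence, unless $\mathsf{NEXP}\subseteq\mathsf{BPEXP}$, there is a fixed TBox for which no quasi-polynomial algorithm estimates an atomic probability within $1/3$. The same holds if transitivity is only weighted, and without functional roles if several symmetric transitive roles are allowed. We also show that exact weighted model counting for two-variable logic with one transitive relation is $\#\mathsf P_1$-hard when the weights are part of the input.

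## 1 Introduction

A probabilistic ontology usually has a strict part, such as a taxonomy, and an uncertain part. Gries and Möller [1] combine the two in Markov logic [2]. They prove that Gibbs sampling remains correct if the strict part is written in the Description Logic (DL) $\mathcal{ALH}^-$, and they leave functional and transitive roles for further research. Correctness in the limit can also be obtained with other samplers, such as MC-SAT [3]. The underlying question is therefore whether any method can handle these roles efficiently.

With arbitrary role assertions, exact inference is intractable already for very simple knowledge bases [4]. The standard test of a language is thus to fix the knowledge base and ask for a running time polynomial in the number of individuals [5]. Two-variable logic with counting, $\mathrm C^2$, passes this test for counting [6] and for sampling [7]. This covers deterministic functional roles, inverse roles and role hierarchies. One relation may in addition be a linear order [8] or acyclic [9]. Transitivity has resisted these methods and is among the open problems of [10].

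On the negative side, exact counting is hard with three variables [10], and with two variables and two linear orders or two acyclic relations [11]. Jaeger [12] shows that approximate inference is hard for first-order Markov logic, and for its quantifier-free fragment if the weights depend on the domain size. His proofs use sentences for which it is hard to decide whether there is a model of size $n$. To the best of our knowledge, no lower bound for approximate inference without assertions was known for a DL such as $\mathcal{SHI}$ or $\mathcal{SHIF}$.

In this paper, we show that both DLs are as hard for approximate inference as all of first-order Markov logic. The TBoxes we construct have no weights, and they have easily constructed models of every large size. In $\mathcal{SHIF}$, one transitive role suffices, and its transitivity axiom may be weighted instead of strict. We also obtain the result in the setting of [1], with a deterministic part in $\mathcal{ALH}^-$ extended by functional and inverse functional roles and one transitive role. All our constructions use inverse roles.

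The proof encodes computations on grids. Grids can be axiomatized if counting is applied to transitive roles [13,14], or with three equivalence relations in two-variable logic [15]. The decidable DLs considered here exclude such axioms. We show that transitivity nevertheless makes *almost all* models contain a grid of a prescribed size.

Several ingredients are familiar. Making optimal structures dominate a count goes back to [16]. That short cycles maximize the number of independent sets in regular bipartite graphs is the theme of [17]. In circumscribed DLs, undecidability results from minimizing roles [18], and here counting takes the place of minimization. Tilings whose only input is their size are studied in [19].

In Sect. 2, we introduce the inference problem and the languages. Sect. 3 explains how TBoxes without weights express numerical preferences, and Sect. 4 encodes computations on tori. In Sect. 5, we show that transitivity produces these tori. Sect. 6 derives the complexity results, and Sect. 7 concludes.

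## 2 Preliminaries

We use the standard syntax and semantics of DLs [20]. First-order formulas are function-free.

### 2.1 Markov Logic

A *knowledge base* $KB$ consists of finitely many deterministic sentences and weighted formulas. Every weight $w$ is such that $e^w$ is rational. A *world* is an interpretation with domain $\{1,\dots,n\}$.

A world that violates a deterministic sentence has weight 0. Otherwise, its weight is the product of the factors $e^{-w}$ over all violated groundings of weighted formulas. As in [1], a weighted clause has one grounding for each substitution of its universal variables, and existential quantifiers become disjunctions. If some world has positive weight, normalization gives a distribution $P_n$. Without weighted formulas, $P_n$ is uniform on the models.

**Definition 1.** *$KB$ is approximately liftable for a query $\psi$ if, for every fixed $\varepsilon>0$, a randomized algorithm running in time polynomial in $n$ outputs with probability at least $2/3$ a number within $\varepsilon$ of $P_n(\psi)$, whenever $P_n$ is defined.*

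Our hard queries are ground atoms $Q(1)$. Constants hidden in asymptotic notation may depend on the knowledge base. *With high probability* means with probability $1-\exp(-n^{\Omega(1)})$.

### 2.2 Description Logics

The language $\mathcal{ALH}^-$ of [1] has inclusions and disjointness between concept names, inclusions between role names, and domain and range restrictions. Cycles are not allowed.

$\mathcal{SHI}$ extends $\mathcal{ALC}$ by role inclusions, inverse roles and transitive roles. $\mathcal{SHIF}$ also has functionality axioms, but only for roles without transitive subroles. Dropping transitivity from $\mathcal{SHIF}$ gives $\mathcal{ALCHIF}$, a fragment of $\mathrm C^2$.

We consider the four forms of knowledge bases in Table 1. None of them contains assertions.

**Table 1.** Four forms of knowledge bases

| Form | Deterministic part | Weighted part |
|---|---|---|
| (a) | $\mathcal{SHIF}$ with one transitive role | empty |
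| (b) | $\mathcal{ALCHIF}$ | one transitivity clause, with any prescribed weight $w>0$ |
| (c) | $\mathcal{ALH}^-$ with functional and inverse functional roles and one transitive role | $\mathcal{ALCI}$ axioms of weight $\ln 2$ |
| (d) | $\mathcal{SHI}$ with six transitive roles, all symmetric | empty |

## 3 Sorted TBoxes

Our TBoxes have finitely many *sorts*. These are concept names that are declared to be pairwise disjoint and to cover the domain. When we say that a role $R$ is *permitted* between certain pairs of sorts, we add $X\sqsubseteq\forall R.\neg Y$ for all other pairs $(X,Y)$. Successors and predecessors are *required* by axioms $X\sqsubseteq\exists R.\top$ and $X\sqsubseteq\exists R^-.\top$.

We will also assign a positive rational *pair factor* $\omega_{XY}$ to each ordered pair of sorts, with default value 1. This needs no weights. Let $q$ be a common denominator of the factors, and let $j=q\,\omega_{XY}$. Introduce fresh roles $R_1\sqsubseteq\dots\sqsubseteq R_{j-1}$ with domain $X$ and range $Y$. They can be interpreted in $j$ ways on each pair in $X\times Y$. Summing out all these roles gives each interpretation of the remaining symbols the weight

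$$q^{n^2}\prod_{X,Y}\omega_{XY}^{|X||Y|}.$$

The additional axioms belong to $\mathcal{ALH}^-$. From now on, these roles are summed out and the common factor $q^{n^2}$ is omitted.

**Example 1.** Suppose that each of about $n$ individuals must have exactly one successor in the sort $H$, and let $\omega_{HH}=1/2$. If $|H|=h$, this contributes about $h^n2^{-h^2}$, which is largest for $h$ of order $\sqrt n$. In this way, a fixed TBox can single out a set whose size is a root of $n$.

To make such arguments precise, let $\varphi(x)=b\ln x-cx^2$ with $b,c>0$. Its maximum is at $x_0=\sqrt{b/(2c)}$. Since $\varphi''(x)=-b/x^2-2c$, we have

$$\varphi(x_0)-5c(x-x_0)^2\;\le\;\varphi(x)\;\le\;\varphi(x_0)-c(x-x_0)^2, \tag{1}$$

where the upper bound holds for all $x>0$ and the lower bound for $x\ge x_0/2$.

## 4 Computations on Tori

**Definition 2.** *A counting machine is a nondeterministic one-tape Turing machine with the following properties for all sufficiently large $k$. On input $k$ in binary, every path halts in fewer than $k$ steps, at least one path accepts, and each accepting path answers yes or no. We write $acc(k)$ for the number of accepting paths and $r(k)$ for the fraction of them that answer yes.*

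A *tile system* is a finite set of tiles together with two relations, which say which tile may follow which in direction $i=1$ (right) and $i=2$ (up). A *tiled structure* is a finite set of *cells* with two permutations $\rho_1,\rho_2$ and a tile on each cell, such that the tile of $\rho_i u$ may follow the tile of $u$ in direction $i$. It is a *torus* if $\rho_1$ and $\rho_2$ commute. A torus need not be connected.

Each tile will have a *parity* $p=(p_1,p_2)\in\mathbb Z_2^2$, and some tiles will be marked as *diagonal*, *origin* or *yes* tiles. Throughout, $m$, $d$ and $o$ denote the numbers of cells, diagonal cells and origins.

**Lemma 1.** *From a counting machine one can construct a tile system with the following properties.*

1. *A step in direction $i$ changes $p_i$ and preserves the other parity bit.*
2. *Every torus satisfies $d^2\le om$.*
3. *If a torus has $o=1$, then $k=d$ is even, and the component of the origin is $\mathbb Z_k^2$ and contains all diagonal cells.*
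4. *For large even $k$, the tilings of $\mathbb Z_k^2$ whose only origin is $(0,0)$ correspond bijectively to the accepting paths on input $k$. They have the same parities and diagonal cells. If the path answers yes, all tiles are yes tiles, and otherwise none is.*

*Proof.* Tiles have four layers. The first is the parity, subject to (1) of the lemma.

The second layer has a row mark, preserved by $\rho_1$, a column mark, preserved by $\rho_2$, and a symbol from $\{<,=,>\}$. Origins are the cells with both marks, and they must have parity $(0,0)$. Diagonal cells are those with the symbol $=$. The symbols obey the following rules.

- If $\rho_1u$ has no column mark, the symbols of $(u,\rho_1u)$ are $(<,<)$, $(<,=)$, $(=,>)$ or $(>,>)$.
- If $\rho_1u$ has a column mark, then $u$ does not carry $<$ and $\rho_1u$ does not carry $>$.

The same rules apply to $\rho_2$ and row marks, with $<$ and $>$ exchanged.

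A $\rho_1$-cycle without column marks has no diagonal cell. Any other $\rho_1$-cycle splits into segments starting at column marks, and each segment has exactly one diagonal cell. The same holds vertically.

Lift a component of a torus to a periodic tiling of $\mathbb Z^2$. If it contains a diagonal cell or an origin, it has both marked rows and marked columns. These cut the plane into rectangles, each with an origin in its lower left corner. Every row and every column of a rectangle has exactly one diagonal cell, so the rectangle is a square. A period that maps a cell into its own square fixes the origin of that square and is therefore zero. Thus the squares embed into the torus, one for each origin.

If their sides are $k_1,\dots,k_o$, then $d=\sum k_j$ and $m\ge\sum k_j^2$. Property 2 follows by the Cauchy–Schwarz inequality. If $o=1$, then $(k,0)$ and $(0,k)$ are periods and the component has $k^2$ cells. Together with the parities, this gives property 3.

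The symbols in a square are unique. Indeed, if row $y$ has its diagonal cell in column $\sigma(y)$, then $\sigma$ is a permutation, and $x<\sigma(y)$ is equivalent to $\sigma^{-1}(x)<y$. Hence $\sigma$ is the identity.

The third layer is a binary counter. The bottom row of a square holds 1, and each further row holds the successor of the number below it. This is checked with a carry bit passed along the row, and leading zeros are marked as blanks. The layer is uniquely determined, and its top row holds $k$.

The fourth layer is the usual encoding of a computation, with one configuration per row and one tiling per path [21, proof of Theorem 7.2.1]. The bottom row copies its input from the counter row beneath it, which on $\mathbb Z_k^2$ is the top row. Halting configurations are repeated, and the last configuration must accept. An answer bit is equal in adjacent cells and agrees with the accepting state. This gives property 4. □

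The next lemma describes weights that select one square of a prescribed size. Let
$$\Phi_h(m,d,o)=d^{\,h}\,2^{-ho}\,8^{-m^2}.$$

**Lemma 2.** *For large $h$, consider a random torus and a number $C_h>0$. Suppose that each parameter triple $(m,d,o)$ has probability at most $C_h h^{O(m)}\Phi_h(m,d,o)$. Suppose also that, for even $k=\Theta(h^{1/4})$, the triple $(k^2,k,1)$ has probability at least $C_h h^{-O(k^2)}\Phi_h(k^2,k,1)$. Then, with probability $1-\exp(-\Omega(h^{0.6}))$,*
$$o=1\quad\text{and}\quad d=\Big(\frac{h}{4\ln 8}\Big)^{1/4}\big(1+O(h^{-0.2})\big).$$

*Proof.* Only triples with $d\ge1$ occur, so $o\ge1$ by Lemma 1. Let $\varphi(m)=\frac h2\ln m-m^2\ln8$, with maximum at $m_0=\sqrt{h/(4\ln8)}$. Then
$$\Phi_h(m,d,o)=2^{-h}e^{\varphi(m)}\Big(\frac{d^2}{om}\Big)^{h/2}\big(2^{1-o}\sqrt o\big)^h .$$
The last two factors are at most 1.

Take an even $k$ within 1 of $\sqrt{m_0}$. The probability of $(k^2,k,1)$ is at most 1, so the lower bound in (1) gives
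$$C_h2^{-h}e^{\varphi(m_0)}\le\exp\big(O(\sqrt h\log h)\big).$$
For each $m$ there are at most $m^2$ pairs $(d,o)$. By the upper bound in (1), the event $|m-m_0|>h^{0.3}$ has probability $\exp(-\Omega(h^{0.6}))$.

For the remaining $m$, the last factor is at most $2^{-h/2}$ if $o\ge2$. If $o=1$ and $d^2<(1-h^{-0.2})m$, the preceding factor is at most $\exp(-h^{0.8}/2)$. Both bounds outweigh $\exp(O(\sqrt h\log h))$. □

## 5 Simulation with Transitive Roles

**Definition 3.** *A knowledge base simulates a counting machine if there are $\gamma\in\{1/8,1/16\}$ and a polynomial-time computable real $\kappa>0$ such that $P_n(Q(1))$ differs by $O(n^{-1/5})$ from a convex combination of the values $r(k)$ with*
$$\Big|\frac{k}{\kappa n^\gamma}-1\Big|\le n^{-1/25}.$$

We fix a counting machine and its tile system. We also fix one torus with $o=1$, called the *reference torus*. It exists by Lemma 1.

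### 5.1 One Transitive Role

We use the following sorts:

- a *cell* sort for each tile;
- a *link* sort $(i,\theta,\theta')$ whenever tile $\theta'$ may follow tile $\theta$ in direction $i$;
- a sort of *helpers*;
- four *bulk* sorts $B_f$, one for each $f\in\mathbb Z_2^2$.

For $i=1,2$ there are roles $S_i$ and $S_i'$, both functional and inverse functional. $S_i$ is permitted from $\theta$ to $(i,\theta,\theta')$, and $S_i'$ from $\theta'$ to $(i,\theta,\theta')$. Every cell requires a successor under each of these four roles. Every link of direction $i$ requires a predecessor under $S_i$ and under $S_i'$. Thus the cells form a tiled structure, in which $\rho_iu$ is the $S_i'$-predecessor of the $S_i$-successor of $u$. No axiom says that $\rho_1$ and $\rho_2$ commute.

A link of sort $(i,\theta,\theta')$ is *visible* to $f$ if $p_i(\theta)=f_i$. All cells are visible to every $f$. The role $T$ is permitted from cells to links, and from the cells and links visible to $f$ to $B_f$. We add $S_i\sqsubseteq T$ and $S_i'\sqsubseteq T$.

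In form (a), $T$ is transitive, and we set $\lambda=0$. In form (b), the clause $T(x,y)\wedge T(y,z)\to T(x,z)$ has weight $w$, and we set $\lambda=e^{-w}$. In both cases, a violated grounding contributes the factor $\lambda<1$. Let
$$M=\begin{pmatrix}1&\lambda\\1&1\end{pmatrix},$$
and let $\alpha\ge\beta$ be the eigenvalues of $(MM^{\mathsf T})^4$. Since $\det M\neq0$, we have $\beta>0$. The trace $\tau=\alpha+\beta$ is rational.

A functional role $G$ is permitted from bulk individuals to helpers, and a functional role $G'$ from helpers to diagonal cells. In both cases a successor is required. Yes tiles are included in $Q$, and all other cell and link sorts are disjoint from $Q$. For $R\in\{G,G'\}$ we add $Q\sqsubseteq\forall R.Q$ and $\neg Q\sqsubseteq\forall R.\neg Q$. This determines $Q$ on all individuals.

The pair factors are

- $1/\tau$ for (bulk, cell of parity $(0,0)$);
- $1/2$ for (helper, helper) and for (helper, origin);
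- $1/8$ for (cell, cell).

The *core* $K$ of a world consists of its $m$ cells and $2m$ links, with their sorts and the edges of $S_i$, $S_i'$ and $T$ between them. It is *good* if its cells form a torus and all its $T$-edges are edges of some $S_i$ or $S_i'$.

Every $T$-path of length two leads from a cell through a link to a bulk individual. Given the core, the bulk individuals therefore choose their sets $D$ of $T$-predecessors independently. The total weight of the choices of an individual in $B_f$ is
$$F_f(K)=\sum_D\lambda^{|\{(u,e)\in T\;:\;e\in D,\ u\notin D\}|},$$
where $D$ ranges over the sets of cells and links visible to $f$, and $0^0=1$. Exactly $m/4$ cells have parity $(0,0)$. We put
$$W(K)=\tfrac14\,\tau^{-m/4}\sum_fF_f(K).$$

**Example 2.** Let $\lambda=0$, so that $D$ must contain both cells of each of its links. A cycle of four cells and four links admits $\tau=47$ such sets. Two of these cycles admit $47^2=2209$ sets, whereas one cycle of eight cells and eight links admits only 2207. Each bulk individual thus slightly prefers closed squares, and this preference is raised to the number of bulk individuals.

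**Lemma 3.** *There is a constant $\eta>0$ such that $W(K)=1$ if $K$ is good, and $W(K)\le1-\eta$ otherwise.*

*Proof.* Let $V_f$ be the undirected graph formed by the $S_i$- and $S_i'$-edges on the cells and links visible to $f$. In each direction $i$, a cell has exactly one visible link. This is its outgoing link if $p_i=f_i$, and its incoming link otherwise. Hence $V_f$ is a disjoint union of cycles.

Starting at a cell $u$ of parity $f$, its cycle applies $\rho_1,\rho_2,\rho_1^{-1},\rho_2^{-1}$ periodically. Its length is therefore $8j$ for some $j$, and it contains $j$ cells of each parity. We have $j=1$ exactly if $\rho_2\rho_1u=\rho_1\rho_2u$. So the cells form a torus exactly if all cycles of all four graphs have length 8.

Suppose first that there are no additional $T$-edges. Then $M$ is the transfer matrix of an edge, and a cycle of length $8j$ contributes the factor $\alpha^j+\beta^j$ to $F_f$. This is $\tau$ for $j=1$. For $j\ge2$,
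$$\alpha^j+\beta^j\le(\alpha^2+\beta^2)\tau^{j-2}=\Big(1-\frac{2\alpha\beta}{\tau^2}\Big)\tau^j .$$

Additional $T$-edges can only decrease $F_f$. Let $(u,e)$ be one, and choose $f$ such that $e$ is visible. Given $D$, add $e$ and its two cells, and remove $u$ and its two visible links. This map is at most 64-to-one and does not decrease the weight computed from $V_f$. Thus the sets with $e\in D$ and $u\notin D$ carry at least $1/64$ of that weight. The edge $(u,e)$ therefore multiplies the sum by at most $1-(1-\lambda)/64$.

The claim follows with $\eta=\frac14\min\{2\alpha\beta/\tau^2,\,(1-\lambda)/64\}$. □

**Proposition 1.** *Every counting machine is simulated by a knowledge base of form (a) and by one of form (b).*

*Proof.* Fix a set of $h$ helpers and a core $K$, and let $N=n-h-3m$ be the number of bulk individuals. Summing over all remaining choices gives the weight
$$\big(4W(K)\big)^N\,h^N\,2^{-h^2}\,\Phi_h(m,d,o). \tag{2}$$

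Let $\varphi(h)=n\ln h-h^2\ln2$, with maximum at $h_0=\sqrt{n/(2\ln2)}$. We put $\varphi(0)=0$, which satisfies the upper bound in (1) for large $n$. For given $h$ and $m$, there are at most $n^{O(h+m)}2^{2m^2}$ choices of the helpers and the core, where $2^{2m^2}$ accounts for the $T$-edges. Their total weight is at most
$$4^n\,e^{\varphi(h)}\,2^{-m^2}\,n^{O(h+m)}. \tag{3}$$
On the other hand, $\lceil h_0\rceil$ helpers and the reference torus already give the weight
$$4^n\,e^{\varphi(h_0)-O(\sqrt n\log n)}. \tag{4}$$

By (1), with high probability $|h-h_0|\le n^{0.3}$ and $m\le n^{0.3}$. In this range $N\ge n/2$. By Lemma 3, restricting to cores that are not good multiplies the bound (3) by $(1-\eta)^{n/2}$. Comparing with (4) shows that the core is good with high probability.

Condition on these events and on the value of $h$. Then $n=h^{O(1)}$, and (2) equals $(4h)^{-3m}\Phi_h(m,d,o)$ times a number that does not depend on the core. For each set of helpers there are at most $n^{O(m)}$ good cores with $m$ cells. For even $k=\Theta(h^{1/4})$, at least one good core has the parameters $(k^2,k,1)$. So Lemma 2 applies. With high probability there is one origin, and its component is $\mathbb Z_k^2$ with
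$$k=\Big(\frac{h_0}{4\ln8}\Big)^{1/4}\big(1+O(n^{-0.1})\big)=\kappa n^{1/8}\big(1+O(n^{-0.1})\big).$$

Now replace the tiling of this component by another one with the same origin, adjusting the link sorts and $Q$. By Lemma 1, this preserves the weight and all events on which we have conditioned. Given $k$, the encoded accepting path is therefore uniformly distributed.

By symmetry, individual 1 is a bulk individual with probability $1-O(n^{-1/2})$, and the replacement preserves this event as well. A bulk individual belongs to $Q$ exactly if the path answers yes. This proves the claim. □

### 5.2 Keeping the Deterministic Part Small

Apart from functionality and transitivity, the TBox of form (a) has only three kinds of axioms outside $\mathcal{ALH}^-$: the covering axiom, value restrictions between literals, and the axioms requiring successors or predecessors. Each of them is a single clause. We now move them into the weighted part.

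**Proposition 2.** *Every counting machine is simulated by a knowledge base of form (c).*

*Proof.* Take fresh roles $U_1,\dots,U_J$. Replace each axiom $C\sqsubseteq D$ of the three kinds by the $J$ axioms $C\sqcap\exists U_j.\top\sqsubseteq D$, each of weight $\ln2$.

Call $x$ a *violator* if it violates one of the original axioms, and let $t$ be the number of their ground clauses violated at $x$. Summing over the atoms $U_j(x,z)$ gives $(1+2^{-t})^{Jn}$. After division by $2^{Jn}$, each violator contributes a factor of at most $(3/4)^{Jn}$, and every other individual contributes 1. Worlds without violators have the same weights as in Proposition 1.

We bound the total weight of the worlds with $v\ge1$ violators, before these factors are applied. There are $2^{O(nv)}$ choices of the violators, of all atoms involving them, and of $Q$. The other individuals have sorts and only permitted edges between them. Let $h$ and $m$ count the helpers and cells among them, and let $m'$ count the cells of parity $(0,0)$.

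Functionality and inverse functionality are still deterministic. Hence only $O(v)$ individuals are joined to a violator by some $S_i$ or $S_i'$. It follows that there are at most $2m+O(v)$ links among the non-violators. It also follows that, on the non-violators, each $V_f$ consists of cycles as in Lemma 3 and of $O(v)$ paths.

A path with $j$ cells of parity $(0,0)$ has at most $8j+7$ nodes. As $M$ has spectral norm $\alpha^{1/8}$, the path contributes $O(\alpha^j)=O(\tau^j)$. Thus a bulk individual has at most $2^{O(v)}\tau^{m'}$ possible sets of $T$-predecessors among the non-violators. It has at most $\max(h,1)$ remaining choices for $G$.

Consequently, (3) remains valid with an additional factor $2^{O(nv)}$. Sum over $h$ and $m$ and compare with (4). The worlds with $v$ violators have at most $2^{Cnv}$ times the weight of those without violators, where $C$ does not depend on $J$.

Choose $J$ such that $(3/4)^J\le2^{-C-1}$. The probability that there is a violator is then at most $\sum_{v\ge1}2^{-nv}$, and the claim follows from Proposition 1. □

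### 5.3 Doing without Functional Roles

A symmetric transitive role is an equivalence relation on the individuals that have a neighbour. Bulk individuals that have to join a class prefer many classes. We use this preference to obtain both functionality and commutation.

The sorts are now the cell sorts, helpers, *spares* and one bulk sort. For $i\in\{1,2\}$ and $b\in\mathbb Z_2$, a role $S_{i,b}$ is permitted from $\theta$ to $\theta'$ if $\theta'$ may follow $\theta$ in direction $i$ and $p_i(\theta)=b$. A cell of parity $p$ requires an $S_{i,p_i}$-successor and an $S_{i,1-p_i}$-predecessor.

There are six symmetric transitive roles, shown in Table 2. Each is permitted between all its sources and targets. An existential restriction requires every source and every target to have a target as a neighbour. So the role is an equivalence relation on these individuals in which every class contains a target.

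**Table 2.** The transitive roles in form (d)

| Role | Sources | Targets |
|---|---|---|
| $E_f$, $f\in\mathbb Z_2^2$ | bulk | spares and cells |
| $G$ | spares | helpers |
| $G'$ | helpers | diagonal cells |

We add $S_{i,f_i}\sqsubseteq E_f$ for all $i$ and $f$, and $Q\equiv\exists E_{(0,0)}.\exists G.\exists G'.\mathit{Yes}$, where $\mathit{Yes}$ is the union of the yes tiles. With $s$ spares and $h$ helpers, the pair factors are chosen to give
$$2^{-(4s+m)^2}\,2^{-h^2}\,2^{-ho}\,8^{-m^2}.$$

**Proposition 3.** *Every counting machine is simulated by a knowledge base of form (d).*

*Proof.* Let $a=s+m/4$, and let $c_f$ be the number of classes of $E_f$. In each direction $i$, every cell has a neighbour under $S_{i,f_i}$ or its inverse. A class containing a cell therefore contains cells of all four parities, and $c_f\le a$. Call a world *good* if $c_f=a$ for all $f$.

In a good world, the targets in an $E_f$-class are either one spare or four cells of different parities. Let $u$ be a cell of parity $f$. Its successor in direction $i$ lies in its $E_f$-class and is thus unique. This defines maps $\rho_i$, which are surjective and hence permutations. The cells $\rho_1\rho_2u$ and $\rho_2\rho_1u$ lie in the same class and have the same parity, so they are equal. The cells therefore form a torus. Conversely, a torus and a set of spares determine exactly one such partition for each $f$.

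Let $\pi(x,y)$ count the equivalence relations on $x$ sources and $y$ targets in which every class contains a target. It is the sum of $|\mathcal P|^x$ over the partitions $\mathcal P$ of the targets. For $y\ge1$, this gives
$$y^x\le\pi(x,y)\le y^{x+y},\qquad \pi(x,y)\le\pi(x+1,y)\le y\,\pi(x,y). \tag{5}$$
Fix the sorts, the roles $S_{i,b}$ and the four partitions of the spares and cells. With $N=n-s-h-m$, the remaining choices have the weight
$$a^{4N}2^{-16a^2}\cdot\prod_f\Big(\frac{c_f}{a}\Big)^N\cdot\pi(s,h)\,2^{-h^2}\cdot\pi(h,d)\,2^{-ho}\,8^{-m^2}. \tag{6}$$
Every world contains a cell, so $a\ge1$. There are at most $2^{2m^2}$ choices of the roles $S_{i,b}$. We proceed in four steps.

*Sizes.* Let $\varphi(a)=4n\ln a-16a^2\ln2$, with maximum at $a_0=\sqrt{n/(8\ln2)}$. For given $s,h,m$, the total weight is at most $e^{\varphi(a)}2^{-h^2-m^2}n^{O(a+h)}$. The reference torus with one helper and $a=\lceil a_0\rceil$ gives at least $e^{\varphi(a_0)-O(\sqrt n\log n)}$. By (1), with high probability each of $|a-a_0|$, $h$ and $m$ is at most $n^{0.3}$. We restrict attention to this range, in which $s,h\ge1$ and $N/a=\Theta(\sqrt n)$.

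*Goodness.* Fix $s,h,m$, and let $j_f=a-c_f$, a nonnegative multiple of $1/4$. A partition of the spares and cells into $c_f$ classes is generated by $3m/4+j_f$ pairs. So there are at most $n^{2(m+j_f)}$ such partitions. Moreover, $(c_f/a)^N\le e^{-j_fN/a}$. Summed over all partitions for which some $j_f$ is positive, the product over $f$ in (6) is therefore at most $n^{O(m)}\exp(-\Omega(\sqrt n))$.

Compare with the good worlds that have the same $h$, the reference torus, and $\lceil a\rceil$ in place of $a$. The numbers $s$ and $N$ change by $O(n^{0.3})$, and so does $\varphi(a)$. The choices of the $S_{i,b}$ are absorbed by $8^{-m^2}$. By (5), the other factors in (6) and the number of sort assignments decrease by at most $\exp(O(n^{0.3}\log n))$. As there are polynomially many triples $(s,h,m)$, the world is good with high probability.

*Helpers.* Condition on goodness and on $a$. By (5), up to a factor depending only on $n$ and $a$, the total weight for given $h$ and $m$ is at most
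$$h^a2^{-h^2}8^{-m^2}n^{O(h+m)}.$$
With the reference torus it is at least $h^a2^{-h^2}n^{-O(h)}$. By (1), with high probability $h$ is within $n^{0.15}$ of $\sqrt{a/(2\ln2)}=\Theta(n^{1/4})$.

*The torus.* Condition also on $h$. Since $s=a-m/4$, the second part of (5) shows that $\pi(s,h)$ is within a factor $n^{O(m)}$ of $\pi(a,h)$. Also, $\pi(h,d)$ is within a factor $n^{O(m)}$ of $d^{\,h}$. Up to a common factor, the total weight of each attainable triple $(m,d,o)$ is thus within $n^{O(m)}$ of $\Phi_h(m,d,o)$. By Lemma 2, with high probability $o=1$ and
$$d=\Big(\frac{\sqrt{a_0/(2\ln2)}}{4\ln8}\Big)^{1/4}\big(1+O(n^{-1/20})\big)=\kappa n^{1/16}\big(1+O(n^{-1/20})\big).$$

As in Proposition 1, the encoded path is uniformly distributed given $k=d$. With probability $1-O(n^{-1/5})$, individual 1 is a bulk individual whose $E_{(0,0)}$-class contains a spare. In that case, $Q(1)$ holds exactly if the path answers yes. □

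## 6 The Complexity of Inference

We can now compare the four forms with unrestricted Markov logic.

**Theorem 1.** *Let $KB$ be a first-order Markov logic knowledge base and $\psi$ a first-order query. For each of the forms (a)–(d), there are a knowledge base $KB'$ of that form and a polynomially bounded function $n(\ell)$, computable in time polynomial in $\log\ell$, such that*
$$\big|P^{KB'}_{n(\ell)}(Q(1))-P^{KB}_\ell(\psi)\big|\le 1/\ell$$
*for all large $\ell$ for which $P^{KB}_\ell$ is defined. Hence all knowledge bases of that form are approximately liftable for atomic queries if and only if all first-order knowledge bases are approximately liftable for all first-order queries.*

*Proof.* Let $c\ge7$ be an integer. On input $k$, a machine computes $\ell=\lfloor k^{1/c}\rfloor$, guesses a world of size $\ell$, and rejects if a deterministic sentence fails.

For each grounding of a formula with $e^{-w}=x/y$, where $x,y$ are positive integers, it branches $x$ ways if the grounding is violated and $y$ ways otherwise. It then branches another $2^\ell$ ways, accepts, and answers whether $\psi$ holds. We add one further accepting path, which answers no.

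The running time is a polynomial in $\ell$, whose degree does not depend on $c$, plus a polynomial in $\log k$. For large $c$ this is therefore a counting machine, and $|r(k)-P^{KB}_\ell(\psi)|\le2^{-\ell}$ whenever the latter probability is defined.

Let $KB'$ simulate this machine, by Propositions 1–3. Let $n(\ell)$ be an integer within 1 of $\big((\ell+\frac12)^c/\kappa\big)^{1/\gamma}$. Then $n(\ell)^{-1/25}=O(\ell^{-2})$. For large $\ell$, every $k$ in the range of Definition 3 thus satisfies $\lfloor k^{1/c}\rfloor=\ell$. The total error is $2^{-\ell}+O(n(\ell)^{-1/5})\le1/\ell$.

This reduction proves one direction of the equivalence. The other holds because all four forms are first-order knowledge bases. □

The next theorem applies to every inference method, including all variants of Gibbs sampling and MC-SAT. Here $\mathsf{BPEXP}$ denotes bounded-error randomized exponential time.

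**Theorem 2.** *For each of the forms (a)–(d), there is a fixed knowledge base for which it is $\mathsf{NEXP}$-hard, given $n$ in binary, to distinguish $P_n(Q(1))\ge0.99$ from $P_n(Q(1))\le0.01$. Unless $\mathsf{NEXP}\subseteq\mathsf{BPEXP}$, no randomized algorithm running in time $2^{(\log n)^{O(1)}}$ estimates $P_n(Q(1))$ within $1/3$, or samples from $P_n$ within total variation distance $1/3$.*

*Proof.* By padding, there is a $\mathsf{NEXP}$-complete set $L$ of binary numbers $\ell$ that is accepted in nondeterministic time polynomial in $\ell$. On input $k$, run this acceptor on $\ell=\lfloor k^{1/c}\rfloor$. Turn each accepting path into $2^\ell$ paths answering yes, and add one path answering no.

For large $c$, this is a counting machine. We have $r(k)\ge1-2^{-\ell}$ if $\ell\in L$, and $r(k)=0$ otherwise. As in Theorem 1, the map $\ell\mapsto n(\ell)$ is a reduction, up to finitely many exceptions. Either kind of algorithm would decide $L$ with bounded error in time $2^{(\log\ell)^{O(1)}}$. □

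For unrestricted first-order conditions, limits of conditional probabilities are known to be undecidable [22]. This carries over to our forms, although logical reasoning in $\mathcal{SHIF}$ is decidable [13].

**Corollary 1.** *For each of the forms (a)–(d), it is undecidable whether $P_n(Q(1))$ tends to 1 or to 0, even if one of the two is promised.*

*Proof.* Given a Turing machine, let a deterministic counting machine run it on the empty input for $\lfloor\log k\rfloor$ steps and answer whether it has halted. Then $r(k)$ is eventually 1 if it halts, and always 0 otherwise. The constructions of Sect. 5 are effective. □

Finally, we turn to exact counting. The *weighted model count* of a sentence is the total weight of its models of size $n$, where each predicate has one factor for its true ground atoms and one for its false ground atoms. $\#\mathsf P_1$ is the restriction of $\#\mathsf P$ to unary inputs. We use two known results.

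- There is a polynomial-time nondeterministic machine with unary input whose number of accepting paths is $\#\mathsf P_1$-hard to compute [10].
- For a $\mathrm C^2$ sentence $\Psi$ and an additional axiom $A$, there is a two-variable sentence $\Psi'$ without counting quantifiers with the following property. Counting the models of $\Psi\wedge A$ with prescribed cardinalities of predicates reduces in polynomial time to weighted model counting for $\Psi'\wedge A$. The reduction may choose the factors ([6], see [11, Lemma 2.3]).

**Theorem 3.** *There is a two-variable sentence $\Psi'$ without counting quantifiers such that weighted model counting for $\Psi'$ with one transitive relation is $\#\mathsf P_1$-hard, when $n$ in unary and the factors are given as input.*

*Proof.* On input $k$, run the machine of [10] on $\lfloor k^{1/c}\rfloor$ and add one accepting path. For large $c$, this is a counting machine, and it suffices to compute $acc(k)$ for large even $k$ in time polynomial in $k$.

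The TBox of form (a) is a $\mathrm C^2$ sentence together with the transitivity of $T$. After naming the relevant unions of sorts, prescribe one helper, $k^2$ cells, $k$ diagonal cells, one origin and $N$ bulk individuals. By (2), the number of models is an easily computed positive number times
$$\sum_K W(K)^N,$$
where $K$ ranges over the cores with these parameters on a fixed set of $3k^2$ individuals.

There are $2^{O(k^4)}$ such cores. By Lemma 3, for a suitable $N=O(k^4)$ the integer part of the sum is the number of good cores. By Lemma 1, each good core is a tiling of $\mathbb Z_k^2$ with one origin, and so it has no nontrivial automorphism. The number of good cores is therefore $(3k^2)!\,acc(k)$. The second cited result completes the proof. □

## 7 Conclusion

We have shown that one transitive role takes $\mathcal{ALCHIF}$ from polynomial-time exact inference to the full difficulty of approximate inference in first-order Markov logic. Weighting the transitivity axiom does not help. With several transitive roles, removing functionality does not help either. For the question raised in [1], this means that, unless $\mathsf{NEXP}\subseteq\mathsf{BPEXP}$, no sampler can efficiently incorporate transitive, functional and inverse functional roles under an expressive weighted part, even if all weights are small.

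These are worst-case results, and particular ontologies may still be easy. We have not settled the case without inverse roles, nor approximate inference for a fixed $\mathcal{SHI}$ TBox with a single transitive role. The complexity of counting transitive relations without any further axioms also remains open.
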